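# Thresholding with redundant Gabor frames: sharp inverse estimates

Claude

*Autonomous unpublished manuscript*

We study how far the Jackson embedding of Gribonval and Nielsen can be reversed for a lattice Gabor frame in the modulation space $M_p(\mathbb R^d)$, $1<p<\infty$, when thresholding may be applied to any expansion of a function. For an open dense set of Schwartz frame windows, the thresholding classes coincide with the smoothness classes. This happens although a generic redundant frame of this kind satisfies no Bernstein inequality. For a generic frame window in the weighted Feichtinger algebra $M_1^s$, we find the optimal inverse embedding for smoothness indices $1<\tau<p$. If the lattice contains $\mathbb Z^{2d}$, its exponent is the Jackson exponent multiplied by
$$1+\frac{(1/p-s)_+}{2d(1-1/p)+s}.$$
The main tool is a lower bound for the norm of a Gabor sum with unimodular coefficients in terms of the perimeter of its support.

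*Key Words:* Gabor frame, thresholding class, inverse estimate, Bernstein inequality, modulation space, isoperimetric inequality

## INTRODUCTION

Let $\mathcal D$ be a redundant Gabor frame. A function $f$ has many expansions in $\mathcal D$, and each of them can be thresholded by keeping its $m$ largest terms. Gribonval and Nielsen [GN02] introduced the **thresholding class** $\mathcal T^\alpha_q(\mathcal D)$, which essentially consists of the functions for which *some* expansion gives an error $\mathcal O(m^{-\alpha})$. With the error measured in $M_p$, they proved the Jackson embedding
$$\mathcal K^\tau_q(\mathcal D)\hookrightarrow\mathcal T^\alpha_q(\mathcal D),\qquad \alpha=1/\tau-1/p, \tag{1}$$
where $\mathcal K^\tau_q(\mathcal D)$ consists of the functions having coefficients in the Lorentz space $\ell^\tau_q$.

We ask whether a well chosen expansion can converge faster than the smoothness of $f$ predicts. The converse to (1) in [GN02, Corollary 5.1] assumes a Bernstein inequality, and Gabor frames are singled out there as a case where this ingredient is missing. The linearity of $\mathcal T^\alpha_q(\mathcal D)$ is also left undecided there. We obtain inverse estimates by using two features of thresholding that best $m$-term approximation lacks: the coefficients decrease, and the intermediate partial sums are controlled.

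Section 1 contains the definitions, a discussion of earlier work and the main statements. The inverse estimates are proved in Section 2. In Section 3 we construct windows which show that they are sharp. In Section 4 we check our hypotheses for generic windows and for some classical ones.

## 1. THRESHOLDING CLASSES OF GABOR FRAMES

Throughout, $1<p<\infty$ is fixed, $1/p+1/p'=1$, $n=2d$, and $\Lambda\subset\mathbb R^n$ is a lattice of full rank. We fix a basis of $\Lambda$ and let $|\cdot|$ be the Euclidean norm that makes it orthonormal. The cube $Q(y,N)$ consists of the lattice points whose coordinates in this basis differ from those of $y\in\Lambda$ by at most $N$.

### 1.1. Gabor frames

Let $\pi(x,\omega)f(t)=e^{2\pi i\omega\cdot t}f(t-x)$. We have $\pi(z)^*\pi(\lambda)\pi(z)=e^{2\pi i[\lambda,z]}\pi(\lambda)$ for a symplectic form $[\cdot,\cdot]$. The adjoint lattice is $\Lambda^\circ=\{z:[\lambda,z]\in\mathbb Z\text{ for all }\lambda\in\Lambda\}$.

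Put $\varphi(t)=2^{d/4}e^{-\pi t\cdot t}$ and $Vf(z)=\langle f,\pi(z)\varphi\rangle$. The modulation spaces $M_r$, $1\le r\le\infty$, and $M_1^s$, $s\ge0$, have the norms
$$\|f\|_{M_r}=\|Vf\|_{L^r},\qquad \|f\|_{M_1^s}=\|(1+|z|)^sVf\|_{L^1}.$$
Then $M_2=L^2$, and the Schwartz space $\mathcal S$ is $\bigcap_sM_1^s$. We write $\|\cdot\|$ for $\|\cdot\|_{M_p}$.

We call $g\in M_1$ a **frame window** if $\mathcal D=\{\pi(\lambda)g\}_{\lambda\in\Lambda}$ is a frame for $L^2$. All atoms have the same norm, so normalization plays no role. We use the following known facts [Grö01, Chapters 11–13], [GL04].

1. For $g\in M_1$, the operator $Tc=T_gc=\sum_\lambda c_\lambda\pi(\lambda)g$ satisfies
$$\|T_gc\|_{M_r}\lesssim\|g\|_{M_1}\|c\|_{\ell^r},\qquad1\le r\le\infty. \tag{2}$$
In particular, the frame windows form an open subset of $M_1$.

2. The canonical dual $\gamma$ of a frame window $g\in M_1^s$ belongs to $M_1^s$. (For an arbitrary lattice, apply the weighted Wiener lemma of [Bas97] to the pseudo-inverse of the Gram matrix.) The operator $Uf=\{\langle f,\pi(\lambda)\gamma\rangle\}$ is bounded from $M_r$ to $\ell^r$, and $TU=\mathrm{Id}$.

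3. For such a window, the matrix $G=UT$ satisfies
$$|G_{x,y}|=a(x-y),\qquad\sum_{k\in\Lambda}a(k)(1+|k|)^s<\infty. \tag{3}$$

It follows that $\|Tc\|_{M_r}\asymp\|Gc\|_{\ell^r}$. Applying $\pi(\lambda)$, $\lambda\in\Lambda$, to $Tc$ shifts both $c$ and $Gc$ by $\lambda$, up to unimodular factors. We call this operation *translating* $c$.

### 1.2. Approximation classes

Consider distinct points $\lambda_k\in\Lambda$ and scalars with $|c_1|\ge|c_2|\ge\cdots$, and put $f_m=\sum_{k\le m}c_k\pi(\lambda_k)g$. Following [GN02], $\mathcal T^\alpha_q$ is the set of $f\in M_p$ for which
$$\|f\|_{\mathcal T^\alpha_q}=\|f\|+\inf\Big(\sum_{m\ge1}\big[m^\alpha\|f-f_m\|\big]^q\frac1m\Big)^{1/q}<\infty .$$
The infimum is over all such points and scalars, and the usual change is made for $q=\infty$. Replacing $\|f-f_m\|$ by the error of best $m$-term approximation gives the quasi-Banach space $\mathcal A^\alpha_q\supset\mathcal T^\alpha_q$.

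For $0<\tau<p$, the smoothness class is $\mathcal K^\tau_q=T\ell^\tau_q$ with the quotient (quasi)norm. The embedding (1) holds for $0<\tau<p$ and $0<q\le\infty$ [GN02, Proposition 3.2 and Theorem 3.2]. For a frame window, $\mathcal K^\tau_\tau=M_\tau$ when $1\le\tau<p$.

Gröchenig and Samarah [GS00] characterized $M_\tau$ by approximation with local Fourier bases, and proved the direct half for Gabor frames. Direct estimates were later extended to nonstationary frames and to weighted thresholding [ON16, ON17]. For redundant frames, inverse estimates have been approached through the Bernstein inequality. That inequality holds under restricted isometry assumptions [GN13], but it does not follow from localization [GN04] and it is unstable under perturbation [GN13]. Even for bases, the closely related greedy classes need not be linear [GHN12].

### 1.3. Flat null sequences

**Definition 1.1.** A sequence $u$ on $\Lambda$ is **flat** if $|u_\lambda|\in\{0,1\}$ for all $\lambda$. A bounded sequence $u\ne0$ is a **null sequence** for $g$ if $T_gu=0$ in $\mathcal S'$. We let $\mathcal N$ be the set of $g\in M_1$ that have a flat null sequence. We let $\mathcal E\subset\mathcal N$ be the set of $g$ that have one supported in a half-space, and we call these windows **exceptional**.

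The next proposition is proved in Section 4.

**Proposition 1.1.**

*(i) The sets $\mathcal N$ and $\mathcal E$ are closed in $M_1$.*

*(ii) The set $\mathcal S\setminus\mathcal E$ is dense in $\mathcal S$, hence in every $M_1^s$.*

*(iii) If $d=1$, no nonzero finite linear combination of Hermite functions is exceptional.*

*(iv) If $\Lambda\supset\mathbb Z^{2d}$, then $\mathcal N=M_1$.*

### 1.4. Characterization of the thresholding classes

Our first result applies to an open dense set of Schwartz frame windows.

**Theorem 1.1.** *Let $g\in\mathcal S\setminus\mathcal E$ be a frame window. For $0<\tau<p$ and $0<q\le\infty$ we have, with equivalent (quasi)norms,*
$$\mathcal T^\alpha_q=\mathcal K^\tau_q,\qquad\alpha=1/\tau-1/p.$$
*In particular, $\mathcal T^\alpha_q$ is a linear space, and $\mathcal T^\alpha_\tau=M_\tau$ for $1\le\tau<p$.*

For windows of finite regularity a new exponent appears. Given $s\ge0$ and $g\in M_1^s$, put
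$$\kappa_s=1+\frac{(1/p-s)_+}{n/p'+s},\qquad
\kappa=\begin{cases}1,&g\notin\mathcal N,\\ \kappa_s,&g\in\mathcal N\setminus\mathcal E,\\ p',&g\in\mathcal E.\end{cases} \tag{4}$$

**Theorem 1.2.** *For every frame window $g\in M_1^s$ and $1<\tau<p$,*
$$\mathcal T^{\kappa\alpha}_\infty\hookrightarrow\mathcal K^\tau_\infty,\qquad\alpha=1/\tau-1/p.$$

**Theorem 1.3.** *Let $s\ge0$. For every frame window outside a meagre subset of $M_1^s$, and all $1<\tau<p$ and $\beta>0$,*
$$\mathcal T^\beta_\infty\subset\mathcal K^\tau_\infty\iff\beta\ge\kappa\,(1/\tau-1/p). \tag{5}$$
*If $\Lambda\supset\mathbb Z^{2d}$, the meagre set can be chosen so that $\kappa=\kappa_s$ for all these windows.*

For example, take $L^2(\mathbb R)$ and $\Lambda=\frac12\mathbb Z\times\mathbb Z$. The generic factor is $3/(2+2s)$ for $s\le1/2$, and it is $1$ for $s\ge1/2$.

Finally, the exceptional windows do behave differently.

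**Theorem 1.4.** *Let $d=1$ and $\Lambda=\frac12\mathbb Z\times\mathbb Z$.*

*(i) There is a frame window $g\in M_1$ for which (5) holds with $\kappa=p'$, for all $1<\tau<p$ and $\beta>0$.*

*(ii) There is a frame window $g\in\mathcal S$ for which $\mathcal T^{1/\tau-1/p}_q\not\subset M_\tau$, for all $1\le\tau<p$ and $0<q\le\infty$.*

## 2. INVERSE ESTIMATES

In this section $g$ is a frame window. Implicit constants may depend on $g$, $\Lambda$ and the exponents.

### 2.1. A lower bound for flat sums

For $B\subset\Lambda$, let $\partial B$ be the set of points of $\Lambda\setminus B$ at distance $1$ from $B$. The following lemma uses limits of translates, a method of Beurling; see [GOR15] for its use in Gabor analysis.

**Lemma 2.1.** *Let $u$ denote a flat sequence and $A$ its support.*

*(i) If $g\notin\mathcal N$, then $|A|\lesssim\|Tu\|^p$ whenever $A$ is finite.*

*(ii) If $g\notin\mathcal E$, there is an $R$, independent of $u$, such that $A^+=\{x\in\Lambda:\operatorname{dist}(x,A)\le R\}$ satisfies*
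$$|\partial A^+|\lesssim\|Tu\|^p \tag{6}$$
*whenever $A$ is finite. Moreover, $A^+=\Lambda$ if $u$ is a null sequence.*

*Proof.* We begin with (ii). We claim that some integer $R\ge1$ has the following property: if $u$ is flat and $R<\operatorname{dist}(x,A)\le R+1$, then $|Gu(y)|\ge1/R$ for some $y$ with $|y-x|\le3R$.

Otherwise, take a counterexample $(u^R,x_R)$ for each $R$. Translate it so that the origin is a point of the support nearest to $x_R$. Then $|Gu^R(y)|<1/R$ for $|y|\le R$. Along a subsequence, $u^R\to u$ pointwise and $x_R/|x_R|\to\nu$. The limit $u$ is flat, $|u_0|=1$, and $Gu=0$ by (3) and dominated convergence.

If $u_y\ne0$, then $u^R_y\ne0$ for large $R$. Hence $|y-x_R|\ge|x_R|$, that is, $2y\cdot x_R\le|y|^2$. Dividing by $|x_R|$ gives $y\cdot\nu\le0$ in the limit. Thus $g\in\mathcal E$, a contradiction.

The claim applies to each $x\in\partial A^+$, and each $y$ serves a bounded number of points $x$. Therefore $|\partial A^+|\lesssim\|Gu\|_{\ell^p}^p$, which is (6). For a null sequence we get $\partial A^+=\emptyset$, so $A^+=\Lambda$.

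For (i), the same limiting argument gives an $R$ such that every $x\in A$ lies within distance $R$ of a point where $|Gu|\ge1/R$. □

We also need to enlarge a set so that few of its points can leave it under a given shift.

**Lemma 2.2.** *Let $D\ge1$ be an integer. To each finite $B\subset\Lambda$ one can assign a set $E_D(B)$, increasing with $B$, such that $|E_D(B)|\lesssim D^n|B|$ and*
$$\#\{y\in B:y+k\notin E_D(B)\}\lesssim\min\big(|k|/D,\,|B|^{1/n}\big)\,|\partial B|,\qquad k\in\Lambda. \tag{7}$$
*The constants depend only on $n$.*

*Proof.* For an integer $N\ge1$, call $Q(y,N)$ *heavy* if at least a fraction $3^{-n}$ of its points lie in $B$. Let $E_D(B)$ be the union of the cubes $Q(y,DN)$ over all heavy $Q(y,N)$. Vitali's lemma selects disjoint cubes $Q(y_i,DN_i)$ from this finite family such that the cubes $Q(y_i,3DN_i)$ cover $E_D(B)$. Hence $|E_D(B)|\le(9D)^n|B|$.

For $z\in Q(0,N)$, fix a lattice path from $0$ to $z$ with at most $nN$ unit steps. If $y\in B$ and $y+z\notin B$, the translate of this path by $y$ meets $\partial B$. So there are at most $nN|\partial B|$ such points $y$. Averaging over $z$ gives
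$$\#\{y\in B:Q(y,N)\text{ is not heavy}\}\le2nN|\partial B|. \tag{8}$$

No cube with $N=\lceil2|B|^{1/n}\rceil$ is heavy. Thus $|B|\lesssim|B|^{1/n}|\partial B|$, which gives the second bound in (7). If $|k|\le D$, the set in (7) is empty, since $Q(y,1)$ is heavy for every $y\in B$. If $|k|>D$, use (8) with $N=\lceil|k|/D\rceil$. □

### 2.2. A Bernstein inequality for ordered sums

An **ordered sum** $S$ of length $m$ is a family
$$S_l=\sum_{k\le l}c_k\pi(\lambda_k)g,\qquad0\le l\le m,$$
with distinct $\lambda_k$ and $|c_1|\ge\cdots\ge|c_m|$. We also view $c$ as a sequence on $\Lambda$. Put
$$\varepsilon_q(S)=\|S_m\|+\Big(\frac1m\sum_{l=1}^m\|S_l\|^q\Big)^{1/q},\qquad\frac1\sigma=\frac1p+\frac1q,$$
with a maximum in place of the mean if $q=\infty$.

**Proposition 2.1.** *Assume $g\notin\mathcal E$, $0<\rho\le1$ and $\rho<\sigma$. For every ordered sum of length $m$ and every integer $D\ge1$,*
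$$\|US_m\|_{\ell^\rho}\lesssim m^{1/\rho-1/p}\Big(D^{n(1/\rho-1/p)}+\|a\mu^{1/\sigma}\|_{\ell^\rho}\Big)\varepsilon_q(S), \tag{9}$$
*where $\mu(k)=\min(|k|/D,m^{1/n})$.*

We may assume $c\neq 0$. Write $\varepsilon=\varepsilon_q(S)$ and $t_0=\varepsilon m^{-1/p}$. Let $A_t=\{y:|c_y|>t\}$, and let $u^t$ be the flat sequence equal to $c/|c|$ on $A_t$ and to $0$ elsewhere.

We first bound $Tu^t$. The summation by parts below is familiar from the theory of quasi-greedy bases [Woj00, DKKT03]. An extra step is needed because, for $q<\infty$, the partial sums are controlled only on average.

**Lemma 2.3.** *For all $t>0$, $\|Tu^t\|^p\lesssim m\,(t_0/t)^\sigma$.*

*Proof.* For $t\le t_0$ this follows from (2). Let $t>t_0$ and $K=(t/t_0)^{\sigma/q}$. Call an index $l$ *good* if $\|S_l\|\le K\varepsilon$. At most $m(t_0/t)^\sigma$ indices are not good, by Chebyshev's inequality. If $q=\infty$, all indices are good.

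Let $0=l_0<\cdots<l_J$ be the good indices not exceeding $|A_t|$, and set
$$v=\sum_{j=1}^Jw_j(S_{l_j}-S_{l_{j-1}}),\qquad w_j=|c_{l_{j-1}+1}|^{-1}.$$
The $w_j$ are nondecreasing and at most $1/t$. Summation by parts gives
$$\|v\|\le2K\varepsilon/t=2m^{1/p}(t_0/t)^{\sigma/p}.$$
The coefficients of $v$ have modulus at most $1$. For $k\le|A_t|$, the $k$-th one equals $c_k/|c_k|$ if both $k-1$ and $k$ are good. They therefore differ from those of $Tu^t$ in at most $2m(t_0/t)^\sigma$ places. By (2), $\|Tu^t-v\|^p\lesssim m(t_0/t)^\sigma$. □

*Proof of Proposition 2.1.* Let $E=E_D(A_0^+)$, so that $|E|\lesssim D^nm$. Since $US_m=Gc$, Hölder's inequality gives
$$\|Gc\|_{\ell^\rho(E)}\lesssim(D^nm)^{1/\rho-1/p}\|S_m\|.$$
Outside $E$ we use (3) and $\rho\le1$:
$$\|Gc\|^\rho_{\ell^\rho(\Lambda\setminus E)}\le\sum_ka(k)^\rho\sum_{y:\,y+k\notin E}|c_y|^\rho. \tag{10}$$

We have $E_D(A_t^+)\subset E$ and $|A_t^+|\lesssim m$. Lemmas 2.2, 2.1 and 2.3 give in turn
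$$\#\{y\in A_t:y+k\notin E\}\lesssim\mu(k)|\partial A_t^+|\lesssim\mu(k)\|Tu^t\|^p\lesssim m\,\mu(k)(t_0/t)^\sigma .$$
This number is also at most $m$. As $\rho<\sigma$, the inner sum in (10) is bounded by a constant times
$$m\int_0^\infty t^{\rho-1}\min\{1,\mu(k)(t_0/t)^\sigma\}\,dt\lesssim m\,t_0^\rho\,\mu(k)^{\rho/\sigma}.$$
Summing over $k$ gives (9). □

### 2.3. From ordered sums to embeddings

The next step adapts the usual derivation of inverse theorems [DL93, Chapter 7].

**Lemma 2.4.** *Let $0<\rho\le1$ and $0<\beta<b$. Suppose that*
$$\|US_m\|_{\ell^\rho}\lesssim m^b\varepsilon_q(S) \tag{11}$$
*for all ordered sums. Then $\mathcal T^\beta_q\hookrightarrow\mathcal K^\tau_q$, where $1/\tau-1/p=(\beta/b)(1/\rho-1/p)$.*

*Proof.* Take approximants $f_m$ that realize $\|f\|_{\mathcal T^\beta_q}$ within a factor $2$, and put $e_m=\|f-f_m\|$. Let $m_j$ minimize $e_m$ over $4^j\le m<2\cdot4^j$, so that $m_0=1$. Set
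$$\delta_j=\Big(4^{-j}\sum_{4^j\le m<4^{j+2}}e_m^q\Big)^{1/q}.$$
Then $\|\{4^{j\beta}\delta_j\}\|_{\ell^q}\lesssim\|f\|_{\mathcal T^\beta_q}$.

The terms with indices in $(m_j,m_{j+1}]$ form an ordered sum of length comparable to $4^j$, with $\varepsilon_q\lesssim\delta_j$. Hence $v_j=U(f_{m_{j+1}}-f_{m_j})$ satisfies
$$\max\big(\|v_j\|_{\ell^p},\,4^{-jb}\|v_j\|_{\ell^\rho}\big)\lesssim\delta_j.$$
The $J$-method description of $(\ell^p,\ell^\rho)_{\beta/b,q}=\ell^\tau_q$ [BL76, Sections 3.11 and 5.3] now gives
$$\Big\|\sum_jv_j\Big\|_{\ell^\tau_q}\lesssim\|\{4^{j\beta}\delta_j\}\|_{\ell^q}.$$
Finally, $f=f_1+T\sum_jv_j$, and $f_1$ is a single term of norm at most $\|f\|+e_1$. □

*Proof of Theorem 1.1.* Choose $\rho<\min(1,\tau,\sigma)$. The sequence $a$ decreases faster than any power, so (9) with $D=1$ gives (11) with $b=1/\rho-1/p$. Lemma 2.4 yields $\mathcal T^\alpha_q\hookrightarrow\mathcal K^\tau_q$. The converse is (1). □

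*Proof of Theorem 1.2.* By Lemma 2.4, it suffices to prove (11) with $q=\infty$, $\rho=1$ and $b=\kappa/p'$. Here $\sigma=p$.

For every frame window, $\|Gc\|_{\ell^1}\lesssim m|c_1|\lesssim m\varepsilon$. This settles the case $g\in\mathcal E$.

If $g\notin\mathcal N$, Lemmas 2.1(i) and 2.3 give $|A_t|\lesssim\min\{m,(\varepsilon/t)^p\}$. Hence $\|Gc\|_{\ell^1}\lesssim\|c\|_{\ell^1}\lesssim m^{1/p'}\varepsilon$.

If $g\in\mathcal N\setminus\mathcal E$, we use (9). For $s\ge1/p$, take $D=1$. For $s<1/p$ we have $\mu(k)^{1/p}\le(|k|/D)^sm^{(1/p-s)/n}$, so
$$\|Gc\|_{\ell^1}\lesssim m^{1/p'}\big(D^{n/p'}+D^{-s}m^{(1/p-s)/n}\big)\varepsilon.$$
With $D=\lceil m^{(\kappa_s-1)/n}\rceil$, both terms in the bracket are $\mathcal O(m^{(\kappa_s-1)/p'})$. □

## 3. LIMITATIONS OF THE INVERSE ESTIMATES

We start from a sum with strong cancellation and add a small, widely spread tail to the window. Perturbations were used to destroy Bernstein inequalities for other frames in [GN04, GN13]. Here we must also keep the coefficients flat and control every partial sum.

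### 3.1. Two constructions

For $g\in M_1$, let $\Theta_{\tau,\beta}(g)\in[0,\infty]$ be the best constant in
$$\|S_m\|_{M_\tau}\le\Theta\,m^\beta\max_l\|S_l\| \tag{12}$$
over all ordered sums with unimodular coefficients. For a fixed sum, both sides are continuous in $g$. Thus each set $\{g:\Theta_{\tau,\beta}(g)\le C\}$ is closed in $M_1$.

**Lemma 3.1.** *Let $1\le\tau<p$ and $\beta>0$. If $\Theta_{\tau,\beta}(g)=\infty$, some $f\notin M_\tau$ belongs to $\mathcal T^\beta_q$ for every $q>0$.*

*Proof.* Since $\max_l\|S_l\|\ge\|g\|$, sums of bounded length satisfy (12) with a finite constant. So (12) fails by arbitrarily large factors for arbitrarily long sums.

We choose inductively blocks $h_j=t_jS^j_{m_j}$, where $S^j$ has unimodular coefficients and length $m_j\ge2m_{j-1}$, together with balls $\Omega_j\subset\mathbb R^n$. At step $j$, first choose $0<\delta_j\le2^{-j}$ such that
$$\delta_j\le t_{j-1}\|g\|,\qquad|\Omega_i|^{1/\tau-1/p}\delta_j\le2^{-j}\quad(i<j).$$
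(For $j=1$ these two conditions are omitted.) Given $S^j$, define $t_j$ by $t_jm_j^\beta\max_l\|S^j_l\|=\delta_j$, so that $t_j\le t_{j-1}$. Choose $S^j$ such that
$$\|h_j\|_{M_\tau}>j+\sum_{i<j}\|h_i\|_{M_\tau},$$
and translate it so that it uses only new atoms. Then take $\Omega_j$ with $\|V(h_1+\cdots+h_j)\|_{L^\tau(\Omega_j)}\ge j$.

Let $f=\sum_jh_j\in M_p$. Hölder's inequality gives $\|Vf\|_{L^\tau(\Omega_j)}\ge j-1$, so $f\notin M_\tau$. The concatenated expansion has coefficients of nonincreasing modulus. If its $m$-th term lies in block $j$, then $m\le2m_j$ and $\|f-f_m\|\le3\cdot2^{-j}m_j^{-\beta}$. Hence $f\in\mathcal T^\beta_q$ for every $q$. □

**Lemma 3.2.** *Let $L,D\ge1$ be integers, and let $c\ne0$ be supported in $Q(0,L)$. There is $\psi\in\mathcal S$ such that, for all $s\ge0$, $1\le r\le\infty$ and $c'$ supported in $Q(0,L)$,*
$$\|\psi\|_{M_1^s}\lesssim D^n(LD)^s,\qquad\|T_\psi c'\|_{M_r}\lesssim D^{n/r}\|c'\|_{\ell^r},\qquad\|T_\psi c\|_{M_r}\gtrsim D^{n/r}\frac{\|c\|_{\ell^2}^2}{\|c\|_{\ell^{r'}}}.$$
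*The constants do not depend on $L$, $D$, $c$ or $c'$.*

*Proof.* Let $W=(2L+1)Q(0,D)$ and $\psi=\sum_{z\in W}\pm\,\pi(z)\pi(w)\varphi$, where $w$ lies in a fixed fundamental parallelepiped of $\Lambda^\circ$. The first bound is the triangle inequality. The second follows from (2), because the points $\lambda+z$ with $\lambda\in Q(0,L)$ and $z\in W$ are distinct.

The mean of $\|T_\psi c\|_{L^2}^2$ over all choices of signs is
$$\sum_{z\in W}\Big\|\sum_\lambda c_\lambda e^{2\pi i[\lambda,z+w]}\pi(\lambda)\varphi\Big\|_{L^2}^2,$$
and the mean of this expression over $w$ is $|W|\,\|c\|^2_{\ell^2}$. Choose the signs and $w$ so that $\|T_\psi c\|_{L^2}^2$ is at least this large. The third bound then follows from the second and from
$$\|F\|_{L^2}^2\le\|F\|_{M_r}\|F\|_{M_{r'}}. \tag{13}$$
□

### 3.2. Generic windows

*Proof of Theorem 1.3.* Sufficiency in (5) is Theorem 1.2. For necessity, we discard $\mathcal E$ and the boundary of $\mathcal N\cap M_1^s$ in $M_1^s$. Both are nowhere dense by Proposition 1.1. The last assertion of the theorem then follows from Proposition 1.1(iv).

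Suppose that $\kappa=1$ and $\beta<1/\tau-1/p$. Define $\tau_2$ by $1/\tau_2=\beta+1/p$, and take $\tau<\tau_1<\tau_2$. Then
$$\mathcal K^\tau_\infty\subset M_{\tau_1}\subsetneq M_{\tau_2}\subset\mathcal T^\beta_\infty,$$
so the inclusion in (5) fails.

It remains to consider $s<1/p$ and the open set $\mathcal U$ of frame windows interior to $\mathcal N\cap M_1^s$. Fix $1<\tau<p$, $\alpha=1/\tau-1/p$ and $0<\beta<\kappa_s\alpha$. We show that $\Theta_{\tau,\beta}$ is unbounded on every nonempty open subset of $\mathcal U$.

Such a subset contains a window $g_0\in\mathcal S\setminus\mathcal E$. Let $u$ be a flat null sequence for $g_0$, and put $c=u1_{Q(0,L)}$ with $L$ large. By Lemma 2.1(ii), $c$ has $m\asymp L^n$ nonzero entries. We order them lexicographically. Each initial segment of $c$ is then $u1_I$, where $I$ is a disjoint union of at most $n$ boxes in $Q(0,L)$.

Let $G$ and $a$ be those of $g_0$. Since $Gu=0$,
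$$G(u1_I)(x)=\sum_kG_{x,x-k}\,u_{x-k}\big(1_I(x-k)-1_I(x)\big).$$
The symmetric difference of $I$ and $I+k$ has $\mathcal O(|k|L^{n-1})$ points. Thus, for $1\le r<\infty$,
$$\|T_{g_0}(u1_I)\|_{M_r}\lesssim\sum_ka(k)\big(|k|L^{n-1}\big)^{1/r}\lesssim L^{(n-1)/r}. \tag{14}$$

Choose $\theta$ with $\max(1,\beta/\alpha)<\theta<\kappa_s$, and let $D=\lceil L^{\theta-1}\rceil$. With $\psi$ from Lemma 3.2, put
$$g=g_0+L^{-1/p}D^{-n/p}\psi .$$
Since $\theta<\kappa_s$,
$$\|g-g_0\|_{M_1^s}\lesssim L^{s-1/p}D^{n/p'+s}\longrightarrow0\qquad(L\to\infty).$$
By (14) and Lemma 3.2, the ordered sum with window $g$ and coefficients $c$ satisfies
$$\max_l\|S_l\|\lesssim L^{(n-1)/p},\qquad\|S_m\|_{M_\tau}\ge L^{(n-1)/p}\big(C^{-1}(LD)^{n\alpha}-CL^{(n-1)\alpha}\big).$$
Hence $\Theta_{\tau,\beta}(g)\gtrsim L^{n(\theta\alpha-\beta)}\to\infty$, as claimed.

Each set $\{g\in\mathcal U:\Theta_{\tau,\beta}(g)\le C\}$ is therefore nowhere dense. Outside a meagre subset of $\mathcal U$, we have $\Theta_{\tau_1,\beta_1}=\infty$ for all rational $\tau_1\in(1,p)$ and $0<\beta_1<\kappa_s(1/\tau_1-1/p)$. Given real $\tau,\beta$ as above, choose such a pair with $\tau_1>\tau$ and $\beta_1>\beta$. Lemma 3.1 provides $f\in\mathcal T^\beta_\infty$ outside $M_{\tau_1}\supset\mathcal K^\tau_\infty$. □

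### 3.3. Exceptional windows

A null sequence carried by a line produces stronger cancellation than (14).

*Proof of Theorem 1.4.* Let $Y$ be the closure of $Y_0=C_c^\infty(\mathbb R\setminus\mathbb Z)$, taken in $M_1$ for (i) and in $\mathcal S$ for (ii). The frame windows form a nonempty open subset of $Y$. Indeed, if $g\in Y_0$ is positive on $(1/8,7/8)$ and zero elsewhere, its frame operator is multiplication by the positive periodic function $\sum_k|g(t-k/2)|^2$.

Let $g_0\in Y_0$. Choose $x_0\in(0,1)$ so small that $g_0$ vanishes near $x_0+\mathbb Z$, and choose $\phi\in C_c^\infty(0,1)$ with $\phi(x_0)=1$. Put
$$\psi=\sum_{j=1}^D\phi(\cdot-j),\qquad g=g_0+(mD)^{-1/p}\psi\in Y_0,\qquad P_l(t)=\sum_{k=1}^le^{2\pi ik(t-x_0)}.$$
The functions $S_l=P_lg$, $l\le m$, form an ordered sum with unimodular coefficients.

Summing the geometric series writes $P_lg_0$ as a combination, with unimodular coefficients, of two modulations of $g_0/(e^{2\pi i(t-x_0)}-1)\in C_c^\infty$. So $P_lg_0$ is bounded in $M_1$. By (2), $\|P_l\psi\|_{M_r}\lesssim(mD)^{1/r}$. By Fejér's theorem, $\|P_m\psi\|_{L^2}^2\sim mD$ as $m\to\infty$. Using (13), we obtain for $1\le\tau<p$ and large $m$
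$$\max_l\|S_l\|\lesssim1,\qquad\|S_m\|_{M_\tau}\gtrsim(mD)^\alpha,\qquad\alpha=1/\tau-1/p.$$

For (i), let $\beta<p'\alpha$ and take $D=\lceil m^{\theta-1}\rceil$ with $\max(1,\beta/\alpha)<\theta<p'$. Then $\|g-g_0\|_{M_1}\lesssim m^{-1/p}D^{1/p'}\to0$, while $\Theta_{\tau,\beta}(g)\to\infty$. Baire's theorem in $Y$ and Lemma 3.1 give necessity in (5), as in Section 3.2. Sufficiency follows from Theorem 1.2, since all three values in (4) are at most $p'$.

For (ii), take $D=\lceil\log m\rceil$. Then $g\to g_0$ in $\mathcal S$, while $\Theta_{\tau,\alpha}(g)\gtrsim D^\alpha\to\infty$. Baire's theorem gives a frame window with $\Theta_{\tau,1/\tau-1/p}=\infty$ for all rational $\tau\in[1,p)$. By Hölder's inequality, finiteness of this constant at one $\tau$ implies finiteness at every larger $\tau<p$. It is therefore infinite for all $\tau\in[1,p)$, and Lemma 3.1 applies. □

### 3.4. Thresholding *versus* best $m$-term approximation

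Lemma 3.2 also shows that Theorem 1.1 cannot be derived from a Bernstein inequality for arbitrary $m$-term sums.

**Proposition 3.1.** *Let $\Lambda$ have covolume less than $1$. For every frame window outside a meagre subset of $\mathcal S$, we have $\mathcal A^\beta_\infty\not\subset M_\tau$ for all $\beta>0$ and $1\le\tau<p$.*

*Proof.* By the closed graph theorem, the inclusion would imply $\|F\|_{M_\tau}\le Cm^\beta\|F\|$ for all $m$-term sums $F$. For fixed $C,\beta,\tau$ this is a closed condition on the window, and countably many triples suffice. We show that it fails arbitrarily near any frame window $g_0\in\mathcal S$.

The frame generated by $g_0$ is not a Riesz basis, so $\mathrm{Id}-G$ has a nonzero column $c$. This sequence decreases faster than any power, and $T_{g_0}c=0$. Put $c^L=c1_{Q(0,L)}$ and
$$\eta=\|T_{g_0}c^L\|_{M_1}+e^{-L}.$$
Then $\eta$ decreases faster than any power of $L$.

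Apply Lemma 3.2 to $c^L$ with $D=L^K$, where the integer $K$ satisfies $K(1/\tau-1/p)>\beta$. Then $g=g_0+\eta\psi\to g_0$ in $\mathcal S$. For large $L$, the sum $F=T_gc^L$ has $\mathcal O(L^n)$ terms and satisfies
$$\|F\|\lesssim\eta D^{n/p},\qquad\|F\|_{M_\tau}\gtrsim\eta D^{n/\tau}.$$
This violates the inequality. □

*Remark 3.1.* A Bernstein inequality with exponent $1+1/\tau-1/p$ is stated for all frame windows in $M_1$ in [SA06, Proposition 3.3]. The proof there bounds arbitrary synthesis coefficients by the $M_\infty$ norm of their sum, which is not valid in a redundant frame. Proposition 3.1 shows that the statement fails in that generality.

## 4. EXAMPLES OF WINDOWS

We now prove the four parts of Proposition 1.1. The proofs do not use Sections 2 and 3.

### 4.1. Non-exceptional windows form an open dense set

*Proof of (i).* Let $g_j\to g$ in $M_1$, and let $u^j$ be a flat null sequence for $g_j$. After a translation, $|u^j_0|=1$. If $u^j$ is supported in a half-space, we can also arrange that its support lies in $\{\lambda\cdot\nu_j\le1\}$ with $|\nu_j|=1$. Along a subsequence, $u^j$ converges pointwise and $\nu_j$ converges. By (2) and dominated convergence, the limit is a flat null sequence for $g$ of the same kind. □

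*Proof of (ii).* Let $g_0$ be a finite linear combination of time-frequency shifts of $\varphi$. Such functions are dense in $\mathcal S$, because $V$ is injective on $\mathcal S'$.

Let $v$ range over a basis of $\Lambda^\circ$ and its negatives, and let $w$ range over a countable dense subset of $\mathbb R^n$. List the pairs as $(v_j,w_j)$, $j\geq1$, with each pair occurring infinitely often. Put $z_0=0$ and $z_j=w_j+N_jv_j$, with $N_j\in\mathbb N$ so large that $|z_j|\ge j(1+|z_{j-1}|)$. It suffices to show that, for every $\eta\ne0$, the Schwartz function
$$g=g_0+\eta\sum_{j\ge1}e^{-|z_j|}\pi(z_j)\varphi$$
is not exceptional.

Suppose that $u$ is bounded, supported in $\{\lambda\cdot\nu\le b\}$, and $T_gu=0$. Choose $v$ with $v\cdot\nu>0$ and fix $w$. Let $j\to\infty$ through the indices with $(v_j,w_j)=(v,w)$, and expand the identity
$$e^{|z_j|}\langle T_gu,\pi(z_j)\varphi\rangle=0.$$
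The distance from $z_j$ to the half-space is comparable to $|z_j|$, while $|z_i|\le|z_j|/j$ for $i<j$. By the Gaussian decay of $V\varphi$, the function $g_0$ and the terms with $i<j$ contribute $\mathcal O(e^{|z_j|-\delta|z_j|^2})$ for some $\delta>0$. The terms with $i>j$ contribute $\mathcal O(\sum_{i>j}e^{|z_j|-|z_i|})$. Both quantities tend to zero.

The remaining term equals
$$\eta\sum_\lambda u_\lambda\langle\pi(\lambda)\varphi,\varphi\rangle e^{2\pi i[\lambda,w]},$$
which does not depend on $j$. This absolutely convergent Fourier series thus vanishes for a dense set of $w$. Since $\langle\pi(\lambda)\varphi,\varphi\rangle\ne0$ for all $\lambda$, we get $u=0$. □

### 4.2. Hermite windows

*Proof of (iii).* We use a Cauchy transform argument, as is customary in the Fock space. The Bargmann transform [Grö01, Section 3.4] maps $g$ to a polynomial $P\ne0$. After a real-linear identification of $\mathbb R^2$ with $\mathbb C$, it maps $\pi(\lambda)g$ to a unimodular multiple of $e^{\pi\bar\lambda z-\pi|\lambda|^2/2}P(z-\lambda)$. In this proof $|\cdot|$ is the complex modulus. The inner product of an entire function $F$ with the latter function is
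$$\Phi_\lambda(F)=\bar P(\partial_w/\pi)\Big[e^{-\pi\bar\lambda w-\pi|\lambda|^2/2}F(\lambda+w)\Big]_{w=0},$$
where $\bar P$ has the conjugate coefficients. This formula makes sense for any $F$ holomorphic near $\lambda$.

A null sequence supported in a half-plane gives a bounded $v\ne0$, with the same support, such that $\sum v_\lambda\Phi_\lambda(F)=0$ for all $F$ of exponential type. The meromorphic function
$$H(z)=\sum_\lambda v_\lambda\Phi_\lambda\Big(\frac1{z-\cdot}\Big)$$
has a pole of order $1+\deg P$ at each point of that support.

Let $z$ be at distance at least $1$ from the support, and take $F(\zeta)=(e^{\pi|z|^2}-e^{\pi\bar z\zeta})/(z-\zeta)$. We get
$$e^{\pi|z|^2}|H(z)|=\Big|\sum_\lambda v_\lambda\Phi_\lambda\Big(\frac{e^{\pi\bar z\,\cdot}}{z-\cdot}\Big)\Big|\lesssim e^{\pi|z|^2/2}\sum_\lambda(1+|z-\lambda|)^{\deg P}e^{-\pi|z-\lambda|^2/2}.$$
Hence $|H(z)|\lesssim e^{-\pi|z|^2/2}$ on a closed half-plane. A nonzero bounded holomorphic function on a half-plane has a convergent logarithmic integral on the boundary, so $H\equiv0$. This contradicts the presence of poles. □

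### 4.3. The role of the lattice

*Proof of (iv).* For $g\in\mathcal S$, the Zak transform $Zg(x,\omega)=\sum_kg(x-k)e^{2\pi ik\cdot\omega}$ is continuous. It therefore has a zero $(x_0,\omega_0)$ [Grö01, Section 8.4]. By Poisson summation and quasi-periodicity,
$$\sum_{k,l\in\mathbb Z^d}e^{2\pi i(k\cdot\omega_0-l\cdot x_0)}\pi(k,l)g=Zg(\cdot,\omega_0)\sum_{j\in\mathbb Z^d}\delta_{x_0+j}=0.$$
Thus $\mathcal S\subset\mathcal N$, and (i) gives $\mathcal N=M_1$. □

On other lattices the first case of (4) does occur.

**Example 4.1.** Let $d=1$ and $\Lambda=\mathbb Z\times b\mathbb Z$ with $b<1$, so that $\varphi$ is a frame window [Grö01, Section 7.5]. We show that $\varphi\notin\mathcal N$ if $b$ is close enough to $1$.

For $b=1$, the Fourier series of a null sequence is a distribution supported at the only zero $(1/2,1/2)$ of $Z\varphi$ on the torus. Being bounded, the sequence is a multiple of $(-1)^{k+l}$. For any $b$, if $u$ is a null sequence, then so is $\{e^{2\pi iblk_0}u_{k+k_0,l+l_0}\}$ for all integers $k_0,l_0$. By compactness, when $b$ is close to $1$, every flat null sequence satisfies
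$$|u_{k+1,l}+u_{k,l}|<\tfrac12,\qquad|e^{2\pi ibk}u_{k,l+1}+u_{k,l}|<\tfrac12$$
for all $k,l$. So $u$ has no zero entry, and
$$u_{k+1,l}=-e^{i\xi_{k,l}}u_{k,l},\qquad e^{2\pi ibk}u_{k,l+1}=-e^{i\eta_{k,l}}u_{k,l},$$
with $|\xi_{k,l}|,|\eta_{k,l}|<\pi/4$. Going around one cell gives
$$\xi_{k,l}+\eta_{k+1,l}-\xi_{k,l+1}-\eta_{k,l}=2\pi(b-1),$$
since the two sides agree modulo $2\pi$ and lie in $(-\pi,\pi)$. Summing over an $L\times L$ square gives $2\pi(1-b)L^2\le\pi L$, which is false for large $L$.

## 5. CONCLUSION

For non-exceptional Schwartz frame windows, the Jackson embedding (1) is an equality. No choice of Gabor coefficients then improves the order of thresholding for any function. For generic frame windows in $M_1^s$ on lattices containing $\mathbb Z^{2d}$, and for $1<\tau<p$, the direct and inverse exponents match exactly when $s\ge1/p$. Below that regularity, their ratio is $\kappa_s$.

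We have not determined the largest possible ratio for exceptional windows in $M_1^s$ with $s>0$. Nor have we treated the endpoint embeddings with $q<\infty$ for windows of finite regularity, or errors measured in weighted modulation spaces.
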